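# The Cost of MetaMax: Tight Lower Bounds for Multi-Start Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The MetaMax strategy of György and Kocsis shares processing time among a growing number of instances of a local search algorithm. Its authors proved that it needs at most quadratically more steps than one run converging to the optimum. They measured only a logarithmic penalty, and left open which describes the algorithm. We show that the quadratic bound is attained on a large class of ordinary problems. With the recommended weight function and gradient ascent with a small constant step size, the error after $t$ steps is almost surely $\exp(-\Theta(\sqrt t))$ on every Morse function with a unique maximizer and inward gradient on the boundary. One successful run has error $\exp(-\Theta(t))$. The cost jumps from linear to quadratic at the point where the weight function decays as fast as the local search converges. For step sizes of order $n^{-\alpha}$, matching $r$ steps of one run costs at least $r^{\theta-o(1)}$ steps, where $\theta=2-\alpha$ for $\alpha\le 2/3$ and $\theta=2\alpha/(3\alpha-1)$ for $2/3<\alpha<1$. This exponent is exact when the maximum is isotropic. It is also exact for SPSA on the sphere function, where the standard gain sequence gives $\theta=1.398$.

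## 1. Introduction

A multi-start strategy protects a local search algorithm against poor starting points, and pays for this with steps spent on runs that do not supply the final answer. The MetaMax strategy (György & Kocsis, 2011) starts one instance per round. It then advances each instance that would be the most promising for some value of an unknown constant in the assumed convergence rate.

Let $t_r$ be the number of steps made in $r$ rounds. György and Kocsis showed that the leading instance has then made $\Theta(r)$ steps, while $t_r=O(r^2)$ (their Theorem 15, on which the rate in their Theorem 16 rests). In all their experiments, however, $t_r$ was of order $r\ln r$. They asked whether the gap comes from the analysis or from the experiments. They also asked how the weight function $h_r$ of the strategy should relate to the convergence rate of the local search.

We address both questions by determining the growth of $t_r$. A quadratic example is easy to make if all instances report the same values, since they can then advance in single file. With random starting points, young instances overtake older ones and halt them, and one might expect this to keep the rounds short. We prove that it does not. For the recommended weights $h_r(n)=e^{-n/\sqrt{t_r}}$ and gradient ascent with step sizes of order $n^{-\alpha}$, the following hold almost surely on the Morse functions of Section 5.1.

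| Step sizes | Every such function | Isotropic Hessian at the maximum |
|---|---|---|
| $\alpha=0$ | $t_r=\Theta(r^2)$ | $t_r=\Theta(r^2)$ |
| $0<\alpha\le 2/3$ | $t_r\ge r^{2-\alpha-o(1)}$ | $t_r=r^{2-\alpha+o(1)}$ |
| $2/3<\alpha<1$ | $t_r\ge r^{2\alpha/(3\alpha-1)-o(1)}$ | $t_r=r^{2\alpha/(3\alpha-1)+o(1)}$ |

In particular, every exponent in $(1,2]$ occurs, already for a parabola on an interval.

The proofs follow a *wall*, a step count that increases by one in each round. We give a score to the instances behind the wall, in such a way that MetaMax always advances one with the best score. The best score can then hardly deteriorate, even though its holder may change. This forces an active instance to stay close behind the wall, which gives the lower bounds. The same instance halts weaker ones just ahead of it, which gives the matching upper bound.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 proves the bounds under a general assumption on the local search. Section 5 verifies the assumption for gradient ascent and SPSA, and Section 6 lists what remains open.

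## 2. Related Work

MetaMax was introduced by Kocsis and György (2009) and analyzed by György and Kocsis (2011). Kajml (2014) compared it experimentally with restart strategies. We know of no published superlinear lower bound on its cost.

Its selection rule comes from the DIRECT algorithm (Jones, Perttunen, & Stuckman, 1993). A related square root appears for the partitioning method SOO (Munos, 2011), whose error guarantee is $\exp(-\Omega(\sqrt t))$ in near-optimality dimension zero. Bartlett, Gabillon, and Valko (2019) traced this to the expansion of all depths at once, and removed the loss, up to a logarithm, with a different schedule. In such methods an expanded cell has several children. An instance of MetaMax has one successor, so the supply of instances with many steps can dry up. Our results determine how fast it does.

Other strategies allocate time by prescribed schedules. These include the universal restarts of Luby, Sinclair, and Zuckerman (1993), whose logarithmic overhead is optimal in their model, and Successive Halving and Hyperband (Jamieson & Talwalkar, 2016; Li et al., 2018). Their analyses do not apply here, because the length of a round of MetaMax depends on the observed values.

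We use two ideas from earlier work. The proof of Lemma 3(iv) adapts that of Lemma 12 of György and Kocsis (2011). The appendix uses the invariant cones of stable manifold theory, and bounds the volume of a set of exceptional starting points by its width in one direction, as Jin et al. (2017) do near saddle points.

## 3. Preliminaries

Let $f\ge0$ be the target function on $[0,1]^d$, with maximum $f^*>0$. The instances $A_1,A_2,\ldots$ are independent copies of a local search algorithm. The *error* $U_i(n)$ is $f^*$ minus the best value reported by $A_i$ in its first $n$ steps. The first step evaluates the starting point, and $U_i(0)=f^*$. We write $U(n)$ for a generic instance.

The *level* $n_{i,r}$ is the number of steps made by $A_i$ in the first $r$ rounds. Put
$$U_{i,r}=U_i(n_{i,r}),\qquad \widehat U_r=\min_{i\le r}U_{i,r},\qquad t_r=\sum_{i\le r}n_{i,r}.$$
We consider exponential weights $h_r(n)=e^{-n/\sigma_r}$, where $\sigma_r>0$ may depend on everything observed in the first $r$ rounds. The recommended choice is $\sigma_r=\sqrt{t_r}$. The weights play no role in the first round. Figure 1 restates the strategy in terms of errors.

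> **Round $r+1$ of MetaMax**
>
> (a) Add $A_{r+1}$, with level $0$ and error $f^*$.
>
> (b) Select $A_i$ if, for some $\xi>0$,
> $$U_{i,r}-\xi h_r(n_{i,r})<U_{j,r}-\xi h_r(n_{j,r})\tag{1}$$
> for all $j\le r+1$ with $(n_{j,r},U_{j,r})\ne(n_{i,r},U_{i,r})$. Among instances with the same level and error, select only one. Step each selected instance once.
>
> (c) The leader is the instance with the smallest error, with ties going to the lowest level. If the leader has changed, step the new leader until its level is one more than that of the old leader.

*Figure 1: The MetaMax strategy of György and Kocsis (2011).*

The largest level grows by at most two per round, so $n_{i,r}\le2r$ and $r\le t_r\le2r^2$. By (1), a selected instance has a smaller error than every instance at a lower level.

Our assumption says that near the optimum the error contracts at a rate $s_n$, that runs are rarely far ahead of this rate, and that good starting points are not too rare.

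**Assumption 1** *There are $\alpha\in[0,1)$ and a positive non-increasing sequence $(s_n)$ with $n^\alpha s_n\to s\in(0,\infty)$, where $s_n\equiv s$ if $\alpha=0$. With $S(n)=\sum_{k=1}^{n-1}s_k$, the following hold for some $K\ge1$ and $\beta,\beta_0>0$.*

*(i) For all $n\ge1$,*
$$U(n+1)\le U(n)\exp\Big(-s_nY_n\big(1-K\sqrt{U(n)}\big)\Big),$$
*where $Y_n\in[0,K]$ is determined by the first $n+1$ steps of the instance and has conditional mean $1$ given the first $n$. If $\alpha\le1/2$, then $Y_n\equiv1$.*

*(ii) The* lead *$W=\max\{0,\ \sup_{n\ge1}(-\ln U(n)-S(n))\}$ satisfies $\mathbb P(W\ge z)\le Ke^{-\beta z}$ for all $z$.*

*(iii) $\mathbb P(U(1)\le\delta)\ge\delta^{\beta_0}/K$ for $0<\delta\le1$.*

Condition (i) is automatic when $U(n)\ge K^{-2}$, so instances may converge to inferior local maxima. By the definition of the lead,
$$U_i(n)\ge e^{-W_i-S(n)}\qquad(n\ge1).\tag{2}$$
Since the instances are independent and selection depends only on the past, the variable $Y$ belonging to the next step of a selected instance has conditional mean $1$ given the whole history.

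Below, $c$ and $C$ denote positive constants that may change from line to line. "For large $r$" means for all $r$ beyond an almost surely finite index.

## 4. Bounds on the Number of Steps

Assumption 1 is in force throughout this section. Lemma 2 gives a family of scores whose minimizers are always selected. Lemma 3 shows that step (c) does not affect low levels. We then treat $\alpha=0$ and $\alpha>0$ in turn. Write $\varphi_\ell(k)=e^{k/\ell}-1$.

**Lemma 2** *Let $N\ge1$ be an integer, let $0<\ell<\sigma_r$, and let $T$ be concave and non-decreasing on $\{0,\ldots,N\}$. Then some minimizer of*
$$\frac{U_{i,r}\,e^{T(n_{i,r})}}{\varphi_\ell(N-n_{i,r})}\quad\text{over }\{i\le r+1:\ n_{i,r}<N\}$$
*is selected in round $r+1$.*

**Proof** We drop the index $r$. Let $i$ be a minimizer and $b=T(n_i+1)-T(n_i)\ge0$. By concavity, $T(n)\le T(n_i)+b(n-n_i)$. Put $y_j=h(n_j)$, $v=h(N)$, $p=\sigma/\ell>1$ and $q=b\sigma\ge0$. If $n_j<N$, then
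$$U_j\ \ge\ U_i\,e^{-b(n_j-n_i)}\frac{\varphi_\ell(N-n_j)}{\varphi_\ell(N-n_i)}=\Psi(y_j),\qquad \Psi(y)=\kappa\,y^q(y^p-v^p),$$
for a constant $\kappa>0$, with equality for $j=i$. On $[v,\infty)$ we have $\Psi'>0$ and
$$\Psi''(y)=\kappa y^{q-2}\big[(p+q)(p+q-1)y^p-q(q-1)v^p\big]>0.$$
Hence the tangent to $\Psi$ at $y_i$ has a slope $\xi>0$ and lies strictly below $\Psi$ elsewhere on $[v,\infty)$. It is negative at $v$, and so also to the left of $v$. Thus every point $(y_j,U_j)\ne(y_i,U_i)$ lies strictly above the tangent, including those with $n_j\ge N$. This is (1). □

**Lemma 3** *There is a constant $c_0\in(0,1/2)$ such that, almost surely, the following hold for large $r$.*

*(i) $W_i\le C\ln r$ for all $i\le r+1$.*

*(ii) $c\,r^{1-\alpha}\le\ln(1/\widehat U_r)\le C\,r^{1-\alpha}$.*

*(iii) No instance with $n_{i,r}\le c_0r$ is stepped in part (c) of round $r+1$.*

*(iv) If $A_i$ is selected in round $r+1$ at a level $n\in[1,c_0r]$, then $n/\sigma_r\le S(n)+W_i+\ln(2f^*)$.*

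**Proof** Part (i) follows from the Borel–Cantelli lemma. Together with (2) and $n_{i,r}\le2r$, it gives the upper bound in (ii).

By Assumption 1(iii), $\widehat U_q\to0$. In round $q+1$ an instance with error $\widehat U_q$ is selected, as one sees by taking $\xi$ small. Let $Y_{(q)}$ be the variable $Y$ of its step, or $1$ if its level is $0$. For large $q$ we have $\widehat U_{q+1}\le\widehat U_q\exp(-s_{2q}Y_{(q)}/2)$. The strong law for bounded martingale differences gives $\sum_{q<r}Y_{(q)}\sim r$. So $\ln(1/\widehat U_r)\ge rs_{2r}/3$ for large $r$, which proves (ii).

Since $S(n)\le Cn^{1-\alpha}$, parts (i) and (ii) and inequality (2) allow us to fix $c_0$ so that, for large $r$,
$$U_i(n)>2\widehat U_r\qquad\text{for all } i\le r+1\text{ and }n\le c_0r+1.\tag{3}$$
An instance with $n_{i,r}\le c_0r$ is therefore not the leader after part (b). This proves (iii).

For (iv), let $y=h_r(n)$. Comparing $A_i$ in (1) with the leader and with the new instance gives $U_{i,r}-\xi y\le\widehat U_r$ and $U_{i,r}-\xi y\le f^*-\xi$. Adding these with weights $1-y$ and $y$ yields $U_{i,r}\le\widehat U_r+f^*y$. By (3), $U_{i,r}\le2f^*e^{-n/\sigma_r}$, and (2) completes the proof. □

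The argument for (ii) also shows that a single run converging to $f^*$ has $\ln(1/U(n))=\Theta(n^{1-\alpha})$. Thus $r$ rounds of MetaMax are worth $\Theta(r)$ steps of such a run, and $t_r$ is the price paid for them.

### 4.1 Constant Rate of Contraction

For a linearly convergent search there is a sharp threshold at $h_r(n)=e^{-sn}$.

**Theorem 4** *Let $\alpha=0$. For any rule for choosing $\sigma_r$, the following hold almost surely.*

*(a) If $\liminf_r\sigma_r>1/s$, then $\Theta(r)$ instances are selected in round $r$. Hence $t_r=\Theta(r^2)$ and $\widehat U_r=\exp(-\Theta(\sqrt{t_r}))$.*

*(b) If $\limsup_r\sigma_r<1/s$, then $t_r=\Theta(r)$ and $\widehat U_r=\exp(-\Theta(t_r))$.*

**Proof** The statements on $\widehat U_r$ follow from those on $t_r$ by Lemma 3(ii).

(a) It suffices to fix a rational $\ell>1/s$ and work on the event that $\sigma_r>\ell$ for large $r$. Put $\varphi=\varphi_\ell$, $\eta=s-1/\ell$ and $C_1=2e^{s+1/\ell}/\varphi(1)$. Choose $\delta\in(0,1)$ so small that
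$$C_1\delta<f^*\qquad\text{and}\qquad Ks\sqrt{C_1\delta}\,\sum_{n\ge1}e^{-\eta n/2}\le\ln2.\tag{4}$$
Call $j$ a *seed* if $U_j(1)\le\delta$.

Fix a large seed $j$. For $q\ge j$, write $n=q-j+1$ and
$$m_q=\min_{i\le q+1:\ n_{i,q}\le n}\ \frac{\varphi(1)\,U_{i,q}}{\varphi(n+1-n_{i,q})}.$$
We claim that $m_q\le2\delta e^{-s(n-1)}$ as long as $n\le c_0q$. By Lemma 3(iii), $n_{j,j}=1$, so $m_j\le\delta$.

Suppose the claim holds up to $q$. By Lemma 2 with $T\equiv0$, a minimizer $i$ is selected in round $q+1$. With $k=n+1-n_{i,q}\le n+1$, its error satisfies
$$U_{i,q}\le 2\delta\,e^{-s(n-1)+k/\ell}/\varphi(1)\le C_1\delta e^{-\eta n}.\tag{5}$$
By (4), it is not the new instance. By Lemma 3(iii), it makes exactly one step, so its value of $k$ is the same after the round. Assumption 1(i) gives
$$m_{q+1}\le m_q\exp\big(-s+Ks\sqrt{C_1\delta}\,e^{-\eta n/2}\big).$$
Multiplying these inequalities from $j$ to $q$ and using (4) proves the claim for $q+1$.

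Now let $r$ be large. The claim holds at $q=r$ for every seed $j\in[(1-c_0)r+1,\,r]$. By the strong law there are at least $c_1r$ such seeds, for a constant $c_1>0$. Assign each of them to a selected minimizer $i$ in round $r+1$. By (2), $U_{i,r}\ge e^{-W_i-s(n-k)}$, and comparison with (5) gives
$$1\le k\le V_i:=(W_i+C)/\eta.$$
Since $i$ and $k$ determine $j$, at most $V_i$ seeds are assigned to $A_i$.

The $V_i$ are i.i.d. and integrable. Choose $v$ with $\mathbb E[V_1\mathbb I\{V_1>v\}]<c_1/2$. If $L_r$ instances are selected in round $r+1$, then for large $r$
$$c_1r\le vL_r+\sum_{i\le r}V_i\,\mathbb I\{V_i>v\}\le vL_r+c_1r/2.$$
Thus $L_r\ge c_1r/(2v)$.

(b) Fix a rational $\ell<1/s$ and suppose $\sigma_r\le\ell$ for large $r$. By Lemma 3(iv), in late rounds $A_i$ can be selected at a level $n\le c_0r$ only if $n\le V_i':=C(W_i+1)$. For large $i$ we have $V_i'+1\le c_0i$. By Lemma 3(iii) and induction on the rounds, such an instance never passes level $V_i'+1$. The finitely many other instances make at most $2r$ steps each. The strong law now gives $t_r=O(r)$. □

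**Remark 5** *The recommended weights have $\sigma_r\to\infty$, so they always fall under (a). Moreover, no rule with $\sigma_r\ge\sigma>0$ has a subquadratic guarantee. Indeed, gradient ascent with step size $a<1/2$ on $f(x)=1-(x-1/2)^2$ has $U(n)=U(1)(1-2a)^{2(n-1)}$. It satisfies Assumption 1 with $s=-2\ln(1-2a)$, which exceeds $1/\sigma$ when $a$ is close to $1/2$.*

### 4.2 Decreasing Rate of Contraction

Now let $0<\alpha<1$. At level $n$ the error takes about $n^\alpha$ steps to halve. Lemma 6 shows that, up to a logarithm, selected instances are at most this far apart. It also shows that each wall is followed by an instance almost as good as the best of $n^\alpha$ starts. Theorem 7 derives a lower bound from the first fact and an upper bound from the second.

**Lemma 6** *Fix $\varepsilon>0$. Almost surely, the following holds for large $r$. Let $n$ be an integer with $r^\varepsilon\le n\le c_0r$, and suppose that $\sigma_q>n^\alpha\ln r$ for all $q\in(r-n,r]$. Then some $A_i$ selected in round $r+1$ satisfies*
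$$n-Cn^\alpha\ln r\le n_{i,r}<n\qquad\text{and}\qquad U_{i,r}\le n^{-\alpha/\beta_0}\,r^{\varepsilon}e^{-S(n)}.$$

**Proof** Let $\eta=\min\{\varepsilon/2,\ \varepsilon\alpha/(2\beta_0)\}$ and $p=10/\eta$. All asymptotic estimates below are uniform in $n$.

*Modified rates.* We first reduce the rates slightly, to absorb the factor $1-K\sqrt{U}$ and the randomness of $Y$. Fix an integer $J>1/\alpha$ and put
$$\hat s_x=s_x\Big(1-\frac{(s_x/s_1)^J}{J+1}\Big),\qquad
\tilde s_x=\begin{cases}\hat s_x&\text{if }\alpha\le1/2,\\ (1-e^{-pK\hat s_x})/(pK)&\text{if }\alpha>1/2.\end{cases}$$
Both are increasing functions of $s_x\in(0,s_1]$. So $\tilde s_x$ is positive and non-increasing. Also $\tilde s_x\sim s_x$ and $\sum_x(s_x-\tilde s_x)<\infty$. Moreover,
$$\mathbb E\big[e^{p(\tilde s_x-\hat s_xY_x)}\mid\text{the past}\big]\le1.\tag{6}$$
This is trivial for $\alpha\le1/2$. Otherwise, convexity gives $e^{-p\hat s_xY_x}\le1-p\tilde s_xY_x$, and (6) follows.

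Let $\tilde S(x)=\sum_{k=1}^{x-1}\tilde s_k$ for $x\ge1$ and $\tilde S(0)=-\tilde s_1$. Then $\tilde S$ is concave and $\tilde S(x)=S(x)+O(1)$.

*The score.* Given $r$ and $n$, put
$$\ell=n^\alpha\ln r,\qquad \mu=\tilde s_n,\qquad \chi(k)=e^{-\mu k}\varphi_\ell(k),\qquad \bar m=n^{-\alpha/\beta_0}r^\eta\le r^{-\eta}.$$
For large $r$ we have $1/\ell\le\mu/2$, so $\chi(k)\le e^{-\mu k/2}\le 1$. For $r-n<q\le r$, place the wall at $N_q=n-r+q$, and note that $N_q\le c_0q$. Define
$$m_q=\min_{i\le q+1:\ n_{i,q}<N_q}\ \frac{U_{i,q}\,e^{\tilde S(n_{i,q})}}{\chi(N_q-n_{i,q})}.$$
Up to a factor independent of $i$, this is the score of Lemma 2 with $T(x)=\tilde S(x)-\mu x$, which is concave and non-decreasing on $\{0,\ldots,n\}$.

*Two probability estimates.* If a minimizer of positive level is selected in round $q+1$, take the one with the smallest index. Let $D_q=\tilde s_x-\hat s_xY$, where $x$ is its level and $Y$ belongs to its step. Otherwise let $D_q=0$. By (6) and Markov's inequality, for fixed $u\le v$,
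$$\mathbb P\big(D_u+\dots+D_v>\tfrac\eta2\ln r\big)\le r^{-5}.$$
There are at most $r^3$ triples $(n,u,v)$. By the Borel–Cantelli lemma, for large $r$ all these sums are at most $\frac\eta2\ln r$.

At least $n^\alpha-1$ indices $u\in(r-n,r]$ satisfy $n^\alpha\le N_u-1\le2n^\alpha$. By Assumption 1(iii), the probability that none has $U_u(1)\le n^{-\alpha/\beta_0}r^{\eta/4}$ is at most $\exp(-cr^{\eta\beta_0/4})$. So for large $r$ such an index $u$ exists for every $n$. As $n_{u,u}=1$ and $\chi(N_u-1)\ge c/\ln r$, it satisfies $m_u\le\bar m\,r^{-\eta/2}$.

*Following the wall.* Assume now that $\sigma_q>\ell$ on $(r-n,r]$. We show by induction that $m_q\le\bar m$ for $u\le q\le r$.

If $m_q\le\bar m$, then Lemma 2 provides a selected minimizer. Any such minimizer, at level $x$ say, has $U_{i,q}\le r^{-\eta}e^{-\tilde S(x)}$. For large $r$ this excludes $x=0$. Since $\tilde S(x)$ grows as a power of $x$, it also gives
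$$K\sqrt{U_{i,q}}\le\frac{(s_x/s_1)^J}{J+1},$$
whatever the value of $x$. By Assumption 1(i), the step multiplies the error by at most $e^{-\hat s_xY}$. By Lemma 3(iii), the distance to the wall is unchanged. Therefore $m_{q+1}\le m_qe^{D_q}$, and so $m_{q+1}\le m_ue^{D_u+\dots+D_q}\le\bar m$.

*Conclusion.* Let $i$ be a selected minimizer for $q=r$, and put $x=n_{i,r}\ge1$ and $k=n-x\ge1$. By (2) and Lemma 3(i),
$$r^{-C}\le U_{i,r}\,e^{\tilde S(x)}\le\bar m\,\chi(k)\le e^{-\mu k/2}.$$
Hence $k\le Cn^\alpha\ln r$, which is the first assertion. It follows that $\varphi_\ell(k)\le C$ and $x/n\to1$, so
$$\tilde S(n)-\tilde S(x)-\mu k\le k(\tilde s_x-\tilde s_n)=o(\mu k)=o(\ln r).$$
Thus $U_{i,r}\le C\bar m\,e^{-\tilde S(x)-\mu k}\le\bar m\,r^{o(1)}e^{-S(n)}$. Since $\eta\le\varepsilon/2$, the second assertion follows. □

We apply the lemma to the weights $\sigma_r=t_r^\gamma$ with $\gamma>0$. Define
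$$\nu=\begin{cases}1&\text{if }\gamma(2-\alpha)\ge\alpha,\\[2pt] \dfrac{\gamma}{\alpha-\gamma(1-\alpha)}&\text{otherwise,}\end{cases}\qquad\quad\theta=1+(1-\alpha)\nu.\tag{7}$$
Then $\nu=\min\{1,\gamma\theta/\alpha\}$. For the recommended value $\gamma=1/2$, we get $\theta=2-\alpha$ if $\alpha\le2/3$ and $\theta=2\alpha/(3\alpha-1)$ otherwise.

**Theorem 7** *Let $0<\alpha<1$ and $\sigma_r=t_r^\gamma$. Then, almost surely, $t_r\ge r^{\theta-o(1)}$. If Assumption 1 holds with $\beta=\beta_0$, then, almost surely,*
$$t_r=r^{\theta+o(1)}\qquad\text{and}\qquad\ln(1/\widehat U_r)=t_r^{(1-\alpha)/\theta+o(1)}.$$

**Proof** *Lower bound.* Let $b=\liminf_r\ln t_r/\ln r\ge1$, and take a rational $\nu'$ with $0<\nu'<\min\{1,\gamma b/\alpha\}$. For large $r$, Lemma 6 with $\varepsilon=\nu'/2$ applies to every integer $n\in[r^{\nu'/2},r^{\nu'}]$. One selected instance can serve at most $Cr^{\alpha\nu'}\ln r$ values of $n$. So at least $cr^{(1-\alpha)\nu'}/\ln r$ instances are selected in round $r+1$. Summing over the rounds and letting $\nu'$ increase gives
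$$b\ge F(b):=1+(1-\alpha)\min\{1,\gamma b/\alpha\}.$$
Since $F(b)/b$ is strictly decreasing and $F(\theta)=\theta$, we obtain $b\ge\theta$.

*Few instances reach high levels.* Suppose $\beta=\beta_0$. Fix $0<\varepsilon<\nu'<\nu$ and put $\varepsilon'=(1+\beta)\varepsilon$. By the lower bound and $\alpha\nu'<\gamma\theta$, Lemma 6 applies to all $n\in[r^\varepsilon,r^{\nu'}]$ for large $r$. An instance $A_j$ selected in round $r+1$ at such a level $n$ has a smaller error than the instance provided by the lemma. By (2),
$$\beta W_j\ge\alpha\ln n-\varepsilon'\ln r.\tag{8}$$
For $1\le n<r^\varepsilon$, inequality (8) holds trivially.

Let $j$ be large and suppose $n_{j,R}>n\ge1$. By Lemma 3(iii), $A_j$ was selected at level $n'=\min\{n,\lfloor j^{\nu'}\rfloor\}$ in some round $r+1$ with $j\le r<R$. Hence
$$\beta W_j\ge\alpha\ln n'-\varepsilon'\ln R.\tag{9}$$
For fixed $R$ and $n\le R^{\nu'}$, the events (9) are independent over $j\le R$. The sum of their probabilities is at most
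$$KR^{\varepsilon'}\sum_{j\le R}\big(n^{-\alpha}+2j^{-\alpha\nu'}\big)\le CR^{1+\varepsilon'}n^{-\alpha}.$$
The right side is at least $R^{1-\alpha}$. By the Chernoff bound and the Borel–Cantelli lemma, for large $R$ and all $n\le R^{\nu'}$, the number of events (9) that occur is at most twice the right side.

The count $\#\{j:n_{j,R}>n\}$ is non-increasing in $n$. Letting $\varepsilon\to0$ and $\nu'\to\nu$ along a sequence, we get, uniformly in $n\ge1$,
$$\#\{j\le R:\ n_{j,R}>n\}\le R^{1+o(1)}\min\{n,R^\nu\}^{-\alpha}.$$
Sum over $n<M$, adding $R$ for $n=0$, and use $1-\alpha\nu=\theta-\nu$. This gives, uniformly in the integer $M\ge1$,
$$\sum_{j\le R}\min\{n_{j,R},M\}\le R^{o(1)}\big(R^\theta+MR^{\theta-\nu}\big).\tag{10}$$
Taking $M=2R$ yields $t_R\le R^{2-\alpha\nu+o(1)}$. If $\nu=1$, this is the required bound.

*The case $\nu<1$.* Here $\sigma_r^{1/\alpha}=t_r^{\nu/\theta}$. Put $M_r=\lceil C_2t_r^{\nu/\theta}\rceil$, where $C_2\ge1$ is a constant chosen below. Since
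$$\theta-\nu(2-\alpha\nu)=(1-\nu)(1-\alpha\nu)>0,$$
the bound just proved shows that $M_r=o(r)$. Also $M_r\ge r^{\nu/\theta}$.

By Lemma 3(i) and (iv), an instance selected in a late round $r+1$ at a level $n\in[M_r,c_0r]$ satisfies $n/\sigma_r\le Cn^{1-\alpha}$, with $C$ independent of $C_2$. This means $n\le(C\sigma_r)^{1/\alpha}$, which is impossible once $C_2>C^{1/\alpha}$. Since $M_r$ is non-decreasing, Lemma 3(iii) and induction show that every sufficiently late instance satisfies $n_{j,r}\le M_r$ for all $r$. The other instances contribute $O(R)$ to $t_R$. So (10) gives
$$t_R/R^\theta\le R^{o(1)}\big(1+(t_R/R^\theta)^{\nu/\theta}\big).$$
As $\nu<\theta$, it follows that $t_R\le R^{\theta+o(1)}$. The formula for $\widehat U_r$ follows from Lemma 3(ii). □

### 4.3 Discussion of the Bounds

In Theorem 4(a) the overhead factor $t_r/r$ is $\Theta(\ln(1/\widehat U_r))$. In the tight case of Theorem 7 it is $(\ln(1/\widehat U_r))^{\nu+o(1)}$. The overhead is thus governed by the logarithm of the *accuracy*, which for these searches is a power of the budget.

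Lemma 3(iv) explains the two regimes in (7). Apart from instances at levels of order $r$, MetaMax serves a level $n$ only while $S(n)\gtrsim n/\sigma_r$, that is, while the local search has converged about as fast as the weights decay. If $\nu=1$, this restriction does not affect the exponent. If $\nu<1$, all but finitely many instances stay below level $r^{\nu+o(1)}$.

Faster decaying weights therefore save steps by abandoning runs earlier. In Theorem 4(b), all but finitely many instances are stopped for good. The linear cost there is an asymptotic statement, and says nothing about how soon a good run is found.

## 5. Applications

In this section starting points are uniform on the cube, and the step sizes are $a_n=a(n+n_0)^{-\alpha}$ with $a>0$ and $n_0\ge0$. One iteration counts as one step and reports the value of $f$ at the new iterate.

### 5.1 Gradient Ascent

Let $f\ge0$ be a $C^3$ function on $[0,1]^d$ whose critical points are all non-degenerate (a Morse function), with a unique global maximizer $x^*$. Suppose the gradient points inward on the boundary: $\partial_lf>0$ where $x_l=0$, and $\partial_lf<0$ where $x_l=1$. Such a function may have any finite number of local maxima and saddle points. Let $L=\max\|\nabla^2f\|$, and let $\lambda$ be the smallest eigenvalue of $H=-\nabla^2f(x^*)$. The next result is proved in Appendix A.

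**Proposition 8** *Let $0\le\alpha<1$ and $a_1L\le1/2$. The iteration $X_{n+1}=X_n+a_n\nabla f(X_n)$ stays in the cube and satisfies Assumption 1 with $s_n=-2\ln(1-a_n\lambda)$, $Y_n\equiv1$ and $\beta_0=d/2$. If $H=\lambda I$, which is always the case for $d=1$, then one can take $\beta=\beta_0$.*

Together with Theorems 4 and 7, this proves the table in Section 1. These problems satisfy Assumption 11 of György and Kocsis (2011): there are finitely many local maxima, and a run whose value is close enough to $f^*$ converges to $f^*$. So the square root in their Theorem 16 cannot be improved.

### 5.2 SPSA

SPSA (Spall, 1992) replaces the $l$th partial derivative by
$$\frac{f(X_n+\phi_nB_n)-f(X_n-\phi_nB_n)}{2\phi_nB_{n,l}},$$
where $\phi_n>0$ and the $B_n$ are independent and uniform on $\{-1,1\}^d$. Consider the sphere function $f(x)=f^*-\frac\lambda2|x-x^*|^2$, with $x^*$ in the cube and $f\ge0$ there. The same formula is used at points outside the cube.

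**Proposition 9** *If $1/2<\alpha<1$ and $a_1\lambda d\le1/2$, then SPSA on the sphere function satisfies Assumption 1 with $\beta=\beta_0=d/2$.*

**Proof** Move $x^*$ to the origin. The iteration is $X_{n+1}=X_n-a_n\lambda(B_n\cdot X_n)B_n$. Hence
$$U(n+1)=U(n)(1-s_nY_n),\qquad s_n=a_n\lambda(2-a_n\lambda d),\qquad Y_n=\frac{(B_n\cdot X_n)^2}{|X_n|^2}.$$
Here $s_n$ is non-increasing, $Y_n\in[0,d]$ has conditional mean $1$, and $s_nY_n\le3/4$. This gives (i), and (iii) is immediate.

Since $-\ln(1-s_nY_n)\le s_nY_n+Cs_n^2$ and $\sum s_n^2<\infty$,
$$W\le C+Z_0+Z_1,\qquad Z_0=\max\{0,-\ln U(1)\},\qquad Z_1=\sup_n\sum_{k<n}s_k(Y_k-1).$$
We have $\mathbb P(Z_0\ge z)\le Ce^{-dz/2}$. The maximal Azuma–Hoeffding inequality gives $\mathbb P(Z_1\ge z\mid X_1)\le e^{-cz^2}$ for $z\ge0$. Summing over the integer part of $Z_0$ gives $\mathbb P(W\ge z)\le Ce^{-dz/2}$. □

For the standard exponent $\alpha=0.602$ (Spall, 1998) and the recommended weights, Theorem 7 therefore gives $t_r=r^{1.398+o(1)}$ almost surely, in every dimension.

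### 5.3 Comparison with the Reported Experiments

György and Kocsis used $\alpha=0.602$ in their SPSA experiments, with budgets of $10^5$ steps. Across their benchmarks they reported $0.45\le r\ln t_r/t_r\le1.65$ for large $t_r$. Those experiments are not instances of our theorems, since several targets are not smooth and the budget counts single evaluations of $f$.

Still, budgets of this size can hardly separate a logarithm from the powers found here. The exponent $1.398$ corresponds to an overhead factor of about $t^{0.285}$, and $t^{0.285}/\ln t$ stays between $0.8$ and $2.4$ for all $10^2\le t\le10^5$.

## 6. Conclusions

The quadratic bound for MetaMax is tight, and with the recommended weights it is the actual cost of constant-step gradient ascent throughout the class of Section 5.1. Decreasing step sizes lower the exponent, but leave the overhead polynomial for every $\alpha<1$. A logarithmic guarantee therefore needs other weights or another selection rule.

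Two cases remain open. For $\alpha>0$ and a non-isotropic maximum we have proved only the lower bound. Randomized searches with $\alpha\le1/2$ are not covered, since the fluctuations of their logarithmic error can grow with $n$, and they may have a different exponent.

## Appendix A. Proof of Proposition 8

Let $G_n(x)=x+a_n\nabla f(x)$ and $\Lambda_n=\sum_{k<n}a_k$. The boundary condition gives $-Lx_l\le\partial_lf(x)\le L(1-x_l)$, so $G_n$ maps the cube into itself. Also
$$f(G_n(x))\ge f(x)+\tfrac12a_n|\nabla f(x)|^2,\tag{11}$$
so $U(n)=f^*-f(X_n)$. The map $G_n$ is injective, with Jacobian determinant at least $(1-a_nL)^d$. Hence the density of $X_n$ is at most $e^{2dL\Lambda_n}$. From now on we take $x^*$ as the origin.

*Conditions (i) and (iii).* Write $f^*-f(x)=\frac12x^\top Hx+g(x)$, where $g=O(|x|^3)$ and $\nabla g=O(|x|^2)$. This gives (iii). Near the origin, $G_n(x)=(I-a_nH)x+O(a_n|x|^2)$, and a step changes $g$ by $O(a_n|x|^3)$. When $U(n)$ is small, $X_n$ is near the origin, and so
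$$U(n+1)\le U(n)\big((1-a_n\lambda)^2+Ca_n\sqrt{U(n)}\big).$$
This gives (i) for large enough $K$. It remains to prove (ii).

*Two nearby trajectories.* The critical points are interior and finite in number. Surround each critical point $p$ by a ball $B_p$ of a small common radius $\rho$, so that the balls are disjoint and lie in the cube. If $p$ is a local maximum, every $G_n$ maps $B_p$ into itself.

Let $\kappa$ be the largest eigenvalue of $\nabla^2f(p)$ and $V$ its eigenspace. Suppose two trajectories $x_k,y_k$ lie in $B_p$ for $m\le k\le n$, and $x_m-y_m\in V$. We claim that
$$|x_n-y_n|\ge|x_m-y_m|\prod_{k=m}^{n-1}\big(1+a_k(\kappa-2\omega_k)\big),\qquad \omega_k=C\max\{|x_k-p|,|y_k-p|\}.\tag{12}$$
Indeed, a step multiplies the difference by $I+a_k\nabla^2f(p)+a_kR_k$ with $\|R_k\|\le\omega_k$. Let $u_k$ and $v_k$ be the norms of its components in $V$ and $V^\perp$. If $v_k\le u_k$, then
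$$u_{k+1}\ge(1+a_k(\kappa-2\omega_k))u_k,\qquad v_{k+1}\le(1+a_k(\kappa'+2\omega_k))u_k,$$
where $\kappa'<\kappa$ is the next eigenvalue. (If there is none, $v_k\equiv0$.) For small $\rho$ this gives $v_{k+1}\le u_{k+1}$, and (12) follows by induction.

*The time to reach the maximum.* Let $\tau$ be the first index with $X_\tau\in B_{x^*}$. We show that
$$\mathbb P(\tau<\infty,\ \Lambda_\tau>z)\le Ce^{-cz}.\tag{13}$$
If $p$ is not a local maximum, then $\kappa>0$. Consider the points that stay in $B_p$ from time $m$ to time $n$. By (12), they meet each line parallel to a fixed vector of $V$ in a set of diameter at most $2\rho e^{-c(\Lambda_n-\Lambda_m)}$. Fubini's theorem and the density bound give
$$\mathbb P(X_m,\ldots,X_n\in B_p)\le C\exp\big(2dL\Lambda_m-c(\Lambda_n-\Lambda_m)\big).$$
For each $m$, apply this to the first $n$ with $\Lambda_n\ge C_3\Lambda_m+z$, where $C_3$ is a large constant. The bound is then at most $Ce^{-\Lambda_m-cz}$, and $\sum_me^{-\Lambda_m}<\infty$. So, outside an event of probability $Ce^{-cz}$, every stay $[m,n]$ in such a ball satisfies
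$$\Lambda_{n+1}\le C_3\Lambda_m+z+a_1.\tag{14}$$

Call an index $k$ *free* if $X_k$ is farther than $\rho/2$ from all critical points. By (11), the sum of $a_k$ over the free indices is bounded by a constant.

Suppose $\tau<\infty$. Every non-free index before $\tau$ belongs to a maximal stay in some $B_p$, with $p$ not a local maximum, that comes within $\rho/2$ of $p$. One step after its last such iterate, the trajectory is within $3\rho/4$ of $p$. It must then travel at least $\rho/4$, at free indices, to leave $B_p$. Each such stay thus contributes at least a positive constant to the sum over free indices, so the number of these stays is bounded by a constant. Applying (14) to each gives $\Lambda_\tau\le C(z+1)$, which proves (13).

*The lead.* Put $P_{m,n}=\prod_{k=m}^{n-1}(1-a_k\lambda)$, so that $P_{1,n}^2=e^{-S(n)}$. In $B_{x^*}$,
$$|x_{k+1}|\le(1-a_k\lambda+Ca_k|x_k|)\,|x_k|\le(1-a_k\lambda/2)\,|x_k|.$$
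Telescoping gives $\sum_ka_k|x_k|\le2\rho/\lambda$. Hence trajectories that are in $B_{x^*}$ at time $m$ satisfy, for all $n\ge m$,
$$|x_n|\le CP_{m,n}|x_m|,\qquad\text{and}\qquad|x_n-y_n|\ge cP_{m,n}|x_m-y_m|\ \text{ if }x_m-y_m\in V.\tag{15}$$
The second bound comes from (12) with $\kappa=-\lambda$.

The error is bounded away from zero outside $B_{x^*}$, and is of order $|x|^2$ inside. So for large $z$, the event $W>z$ implies that $\tau=m$ is finite and that $|X_n|\le Ce^{-z/2}P_{m,n}$ for some $n\ge m$. By the first bound in (15), this then holds for all larger $n$, with another constant. By the second, the possible values of $X_m$ meet each line parallel to a fixed vector of $V$ in a set of diameter at most $Ce^{-z/2}$. Therefore
$$\mathbb P(W>z,\ \tau=m)\le Ce^{2dL\Lambda_m-z/2}.$$
The sum of these bounds over all $m$ with $(2dL+1)\Lambda_m\le z/4$ is at most $Ce^{-z/4}$. The other values of $m$ are covered by (13). This proves (ii).

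*The isotropic case.* If $H=\lambda I$, then also $|x_{k+1}|\ge(1-a_k\lambda-Ca_k|x_k|)|x_k|$ in $B_{x^*}$. So $|X_n|\ge cP_{1,n}|X_\tau|$ for $n\ge\tau$. If $1<\tau<\infty$, then $|X_\tau|\ge|X_{\tau-1}|/2\ge\rho/2$, and $W\le C$. The same bound holds if $\tau=\infty$. If $\tau=1$, then $W\le C-2\ln|X_1|$. Thus $\mathbb P(W\ge z)\le Ce^{-dz/2}$. □

## References

Bartlett, P. L., Gabillon, V., & Valko, M. (2019). A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *Algorithmic Learning Theory*. arXiv:1810.00997.

György, A., & Kocsis, L. (2011). Efficient multi-start strategies for local search algorithms. *Journal of Artificial Intelligence Research*, 41, 407–444. arXiv:1401.3894.

Jamieson, K., & Talwalkar, A. (2016). Non-stochastic best arm identification and hyperparameter optimization. *AISTATS*. arXiv:1502.07943.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., & Jordan, M. I. (2017). How to escape saddle points efficiently. *ICML*.

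Jones, D. R., Perttunen, C. D., & Stuckman, B. E. (1993). Lipschitzian optimization without the Lipschitz constant. *Journal of Optimization Theory and Applications*, 79, 157–181.

Kajml, V. (2014). *Black box optimization: Restarting versus MetaMax algorithm*. Diploma thesis, Czech Technical University in Prague.

Kocsis, L., & György, A. (2009). Efficient multi-start strategies for local search algorithms. *ECML PKDD*.

Li, L., Jamieson, K., DeSalvo, G., Rostamizadeh, A., & Talwalkar, A. (2018). Hyperband: A novel bandit-based approach to hyperparameter optimization. *Journal of Machine Learning Research*, 18. arXiv:1603.06560.

Luby, M., Sinclair, A., & Zuckerman, D. (1993). Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47, 173–180.

Munos, R. (2011). Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NIPS*.

Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Transactions on Automatic Control*, 37, 332–341.

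Spall, J. C. (1998). Implementation of the simultaneous perturbation algorithm for stochastic optimization. *IEEE Transactions on Aerospace and Electronic Systems*, 34, 817–823.
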